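\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cf}{\chi_{\mathrm{feas}}}
\newcommand{\cc}{\chi_{\mathrm{cube}}}

\title{Maximizing Non-monotone Submodular Functions over Packing Polytopes: Optimal Factors With and Without Infeasible Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Fadaei, Fazli and Safari \cite{FFS11} gave a $0.13$-approximation for maximizing a non-monotone smooth submodular function over a solvable packing polytope. Their method needs the function only at feasible points, and the best published factor for such methods is $0.4013$. We characterize the best possible factor. For a constant $\cf\ge 31/72>0.4305$, a deterministic polynomial time algorithm achieves $\cf-\epsilon$ with feasible queries, while $\cf+\epsilon$ requires exponentially many feasible queries.

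When infeasible points may be queried, Chen et al.\ \cite{CGLSZ26} recently identified the threshold $\chi$ and achieved $\chi-\epsilon$ for each fixed $\epsilon>0$. We show that, in terms of queries, this loss is unnecessary. In dimension $n$, polynomially many queries give the factor $\chi+1/(4n^2)$, and polynomially many feasible queries give $\cf+1/(4n^2)$.

\section{Introduction}
Many algorithms for constrained submodular maximization first solve a continuous relaxation and then round. This paper is about the first step.

\begin{definition}
A function $F\colon[0,1]^n\to\mathbb{R}_+$ is smooth submodular (or DR-submodular) if it is continuously differentiable and $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$.
\end{definition}
For a $C^2$ function, this says that all second partial derivatives are non-positive. The multilinear extension of a non-negative submodular set function is an example.

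\begin{definition}
A nonempty polytope $P\subseteq[0,1]^n$ is a packing polytope if $\zero\le x\le y\in P$ implies $x\in P$. It is solvable if linear functions can be maximized over it in polynomial time.
\end{definition}
We look for a point of $P$ whose value is large compared with $\OPT=\max_{x\in P}F(x)$.

\begin{definition}
A query at $y$ returns $F(y)$ and $\nabla F(y)$. In the feasible model, only points of $P$ may be queried. In the cube model, all points of $[0,1]^n$ may be queried.
\end{definition}
The feasible model is the relevant one when a solution has to be deployed in order to be evaluated. In both models, arithmetic on real numbers has unit cost.

\paragraph{Background}
The factor $0.13$ of \cite{FFS11} comes from two runs of the continuous greedy process of \cite{CCPV11} and a local search below the first outcome. It was followed by the factors $0.325$ \cite{CVZ14}, $1/e$ \cite{FNS11}, $0.372$ \cite{EN16}, $0.385$ \cite{BF19} and $0.401$ \cite{BF24}. Using the symmetry gap of Vondr\'ak \cite{V13}, Oveis Gharan and Vondr\'ak \cite{OV11} ruled out factors above $0.478$.

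\subsection{Our Results}
Table \ref{tab} compares our results with the earlier ones. The constants $\cf\le\chi$ are defined in the next two subsections.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Setting} & \textbf{\cite{FFS11}} & \textbf{Best Earlier} & \textbf{Our Result} & \textbf{Theorem}\\
\hline\hline
Feasible, polynomial time & $0.13$ & $0.4013$ \cite{AL26b} & $\cf-\epsilon$ \ $(\cf>0.4305)$ & \ref{thm-explicit}, \ref{thm-time}\\
\hline
Feasible, hardness & - & $\chi+\epsilon$ \cite{CGLSZ26} & $\cf+\epsilon$ & \ref{thm-hard}\\
\hline
Feasible, $\mathrm{poly}(n)$ queries & $0.13$ & $0.4013$ \cite{AL26b} & $\cf+1/(4n^2)$ & \ref{thm-exact}\\
\hline
Cube, $\mathrm{poly}(n)$ queries & $0.13$ & $\chi-\epsilon$ \cite{CGLSZ26} & $\chi+1/(4n^2)$ & \ref{thm-exact}\\
\hline
Matroid, $\mathrm{poly}(n)$ queries & $0.13$ & $\chi-\epsilon$ \cite{CGLSZ26} & $\chi$ & \ref{thm-matroid}\\
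\hline
\end{tabular}
\caption{Approximation factors. Here $\epsilon>0$ is any fixed constant.}
\label{tab}
\end{table}

The results have two limits. First, $\cf$, like $\chi$, is given by a variational formula, and we do not evaluate it. The number $31/72$ is only a lower estimate of the factor that our algorithm achieves. Second, the last three rows bound the number of queries and not the running time. Those algorithms sample from large tables that do not depend on $F$ or $P$.

\subsection{Preliminaries}
Products, quotients, maxima ($\vee$), minima ($\wedge$) and inequalities of vectors are coordinatewise. We use the following standard facts.

\begin{lemma}\label{lem-basic}
Let $F$ be smooth submodular, $y,z\in[0,1]^n$ and $\theta\in[0,1]$.
\begin{enumerate}
\item[(i)] If $y\le z$ or $z\le y$, then $F$ is concave on the segment between them. In particular, $F((1-\theta)y+\theta z)\ge(1-\theta)F(y)$.
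\item[(ii)] In general, $F((1-\theta)y+\theta z)\ge(1-\theta)^2F(y)$.
\item[(iii)] $F(y\vee z)+F(y\wedge z)\le F(y)+F(z)$.
\item[(iv)] If $F\le H$ and $0<y_i<1$, then $|\partial_iF(y)|\le H/\min\{y_i,1-y_i\}$.
\item[(v)] Every random $Y\in[0,1]^n$ satisfies $\E F(Y)\ge(1-\max_i\E Y_i)F(\zero)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (iii) follow from the monotonicity of the gradient, and (iv) follows from (i). For (ii), apply (i) to $y$ and $y\wedge z$, and then to $y'=(1-\theta)y+\theta(y\wedge z)$ and $y'+((z-y)\vee\zero)$.

For (v), number the coordinates so that $m_i=\E Y_i$ is non-increasing. Put $m_0=1$ and $m_{n+1}=0$, and let $\one_i$ be the indicator vector of $\{1,\dots,i\}$. Move from $\zero$ to $Y$ one coordinate at a time. By monotonicity of the gradient and concavity, step $i$ gains at least $Y_i(F(\one_i)-F(\one_{i-1}))$. Hence $\E F(Y)\ge\sum_{i=0}^n(m_i-m_{i+1})F(\one_i)\ge(1-m_1)F(\zero)$.
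\end{proof}

\paragraph{Balanced Tests}
Let $q\in(0,1)^k$ be rational, and let $J(u,v)$ be smooth submodular on $[0,1]^k\times[0,1]^k$. We always write $G(w)=J(w,w)$. The $j$th \emph{imbalance} of $J$ at $w$ is
\begin{equation}\label{eq-imb}
B_jJ(w)=(1-q_j)\,\partial_{u_j}J(w,w)-q_j\,\partial_{v_j}J(w,w)=\partial_{u_j}J(w,w)-q_j\,\partial_jG(w).
\end{equation}
Put $r=q$ in the feasible model and $r=\one$ in the cube model. We call $(k,q,J)$ a \emph{balanced test} if $J$ is $C^2$, $J(\one,\zero)>0$, and $B_jJ(w)=0$ for all $j$ and all $\zero\le w\le r$. Define
\begin{equation}\label{eq-alpha}
\alpha=\inf_{\text{balanced }(k,q,J)}\ \frac{\max_{\zero\le w\le q}G(w)}{J(\one,\zero)}.
\end{equation}
This number is denoted by $\cf$ in the feasible model and by $\cc$ in the cube model. A statement about $\alpha$ applies to both models. We have $\cf\le\cc\le1/2$, where the last bound comes from $q=1/2$ and $J=u+v-2uv$.

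\paragraph{Normalization}
Compute the widths $\max_{x\in P}x_i$, delete the coordinates of width zero, and rescale the others to have width one. We call the result \emph{normalized}. Its polytope contains all unit vectors, so $y/n\in P$ for every $y$ in the cube, and $F\le n\,\OPT$ by Lemma \ref{lem-basic}(i). Let $o^*$ be optimal and $a=1/(2n)$. Then $a\one=(1-a)(ao^*)+a(ao^*+\one-o^*)$, so the same lemma gives $F(a\one)\ge a(1-a)\OPT$. Thus one feasible query yields a number $U=4nF(a\one)$ with
\begin{equation}\label{eq-U}
\OPT\le U\le4n\,\OPT.
\end{equation}

\paragraph{Online Frank--Wolfe}
We use the following result (\cite{HK12}; see \cite[Chapter 7]{H16}). Let $K$ be a polytope of diameter at most $D$, and let $L$ and $T$ be given. There is a deterministic procedure that, for $s=1,\dots,T$, chooses $x_s\in K$ with one linear maximization over $K$ and then receives a vector $g_s$. Whenever all $\|g_s\|_2\le L$, it guarantees
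\begin{equation}\label{eq-regret}
\frac1T\sum_{s=1}^T\ip{g_s}{o-x_s}\le O(DL\,T^{-1/4})\qquad\text{for all }o\in K.
\end{equation}

\subsection{Recent Developments}
In the cube model, Aggarwal and Lu \cite{AL26a} obtained $4/9$, and Aggarwal and Du \cite{AD26} obtained $2\sqrt3-3-\epsilon$ with $\mathrm{poly}(n,1/\epsilon)$ queries. Both use the reduction of Pedramfar and Aggarwal \cite{PA24} from a comparison inequality to online linear optimization, and so do we. Normalizing and contracting toward an interior point, to avoid smoothness parameters, is also done in \cite{AD26}. The hardness bound was lowered to $8/17$ \cite{FK26} and to about $0.47044$ \cite{AL26a}. In the feasible model, Aggarwal and Lu \cite{AL26b} obtained $0.4013$ and asked whether $4/9$ is possible. Offline, our results reduce every such question to the value of \eqref{eq-alpha}; our explicit estimate stops short of $4/9$.

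The closest work is that of Chen, Gao, Lin, Sun and Zhang \cite{CGLSZ26}. They define $\chi$ by \eqref{eq-alpha} with $r=\one$, using rational polynomials that are positive and have negative second derivatives. In the cube model they prove, for each fixed $\epsilon>0$, that $O_\epsilon(n^6\log^2(2n))$ queries give $\chi-\epsilon$, and that $\chi+\epsilon$ needs exponentially many. We take from them the notion of a balanced test, its duality with comparison inequalities, the hidden partition, and the idea of merging small coordinates after discarding an intermediate range.

We add three things. We show that requiring balance only below $q$ captures the feasible model exactly, and we estimate the resulting constant. We show that imbalance can be repaired at a polynomial cost (Lemma \ref{lem-repair}), which allows inverse polynomial errors. Finally, we outweigh these errors by fixing two coordinates (Lemma \ref{lem-slice}).

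\section{An Explicit Factor for Feasible Queries}
In this section we estimate $\cf$. The second half of the proof is a double greedy argument \cite{BFNS15} that ends at $q/(\one+q)$. That point is due to \cite{AL26a}, and running such an argument in a feasible box goes back to \cite{BF24,AL26b}.

\begin{theorem}\label{thm-explicit}
$\cf\ge31/72$.
\end{theorem}
\begin{proof}
Take a balanced test with $r=q$, and let $\zero\le w\le q$. Balance says that $\nabla_uJ(w,w)=q\nabla G(w)$ and $\nabla_vJ(w,w)=(\one-q)\nabla G(w)$. Hence
\begin{align}
\nabla_uJ(u,v)&\le q\,\nabla G(w)&&\text{if }u,v\ge w,\label{eq-low}\\
\nabla_vJ(u,v)&\ge(\one-q)\nabla G(w)&&\text{if }u,v\le w.\label{eq-up}
\end{align}
Put $\ell=q(\one-q)$ and $y=q/(\one+q)$. For $\theta\in[0,1]$, define
\[
\big(b_j(\theta),\ \beta_j\big)=
\begin{cases}
\big(\ell_j-(1-\theta)q_j/2,\ \ \ell_j\big)&\text{if }q_j\le1/2,\\
\big(\theta\ell_j,\ \ q_j(3-2q_j)/4\big)&\text{if }q_j>1/2.
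\end{cases}
\]
In both cases one checks that
\[
\theta\ell\le b(\theta)\le\ell\le\beta\le y\le q,\qquad\int_0^1b(\theta)\,d\theta=\beta-\frac q4,\qquad\beta_j\le\frac9{32}.
\]

Lower $u$ from $\one$ to $q$ using \eqref{eq-low} with $w=\theta\ell$. Then raise $v$ from $b(\theta)$ to $\beta$ using \eqref{eq-up} with $w=q$. This gives
\[
J(\one,b(\theta))\le J(q,\beta)+\ip{\ell}{\nabla G(\theta\ell)}-\ip{(\one-q)(\beta-b(\theta))}{\nabla G(q)}.
\]
The integral of the right-hand side over $\theta$ is $J(q,\beta)+G(\ell)-G(\zero)-\frac14\ip{\ell}{\nabla G(q)}$. Also, \eqref{eq-low} gives $J(\one,q)\le G(q)+\ip{\ell}{\nabla G(q)}$. The gradient terms cancel, and
\begin{equation}\label{eq-mid}
\int_0^1J(\one,b(\theta))\,d\theta+\tfrac14J(\one,q)\le J(q,\beta)+G(\ell)+\tfrac14G(q).
\end{equation}
The left-hand side is $\frac54\E J(\one,Y)$ for a random point $Y$ with $\E Y=\frac45\beta\le\frac9{40}\one$. By Lemma \ref{lem-basic}(v), it is at least $\frac{31}{32}J(\one,\zero)$.

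To bound the right-hand side, consider four points that move as $\theta$ goes from $0$ to $1$:
\begin{align*}
w^-&=\ell+\theta(y-\ell),&v&=\beta+\theta(y-\beta),\\
w^+&=q-4\theta(\one-q)(y-\beta),&u&=q-\theta(q-y).
\end{align*}
We have $y-\ell=q(q-y)$, and so $4(\one-q)(y-\beta)\le4q(\one-q)(q-y)\le q-y$. Thus $w^-\le v\le u\le w^+\le q$ at all times. By \eqref{eq-low} and \eqref{eq-up},
\begin{align*}
\frac d{d\theta}J(u,v)&\ge-\ip{q(q-y)}{\nabla G(w^-)}+\ip{(\one-q)(y-\beta)}{\nabla G(w^+)}\\
&=-\frac d{d\theta}\Big(G(w^-)+\tfrac14G(w^+)\Big).
\end{align*}
So $J(u,v)+G(w^-)+\frac14G(w^+)$ is non-decreasing. At $\theta=0$ it is the right-hand side of \eqref{eq-mid}. At $\theta=1$ we have $u=v=y$, so it is at most $\frac94\max_{w\le q}G(w)$. The ratio of the test is therefore at least $\frac49\cdot\frac{31}{32}=\frac{31}{72}$.
\end{proof}

\section{Partition Matroid Constraint}
We now show that $\alpha$ cannot be exceeded by a constant, even for very simple polytopes. The proof follows \cite{V13,CGLSZ26}, except that we hide the optimum only near the part of the diagonal that can be queried.

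\begin{theorem}\label{thm-hard}
In either model, for every $\epsilon>0$ there is $c>0$ such that, for infinitely many $n$, no randomized algorithm with at most $e^{cn}$ queries has factor $\alpha+\epsilon$. This holds for $C^2$ functions, a known partition matroid polytope, and unlimited computation.
\end{theorem}
\begin{proof}
Fix a balanced test with $J(\one,\zero)=1$ and $\max_{w\le q}G(w)\le\alpha+\epsilon/4$. Constants in this proof may depend on the test. As functions of $(u,v)$, put
\[
w=qu+(\one-q)v,\qquad R=J(u,v)-G(w),\qquad D=\Big(\sum_j(u_j-v_j)^4+\sum_j\max\{w_j-r_j,0\}^4\Big)^{1/4}.
\]
On the diagonal we have $R=0$ and $\partial_{u_j}R=-\partial_{v_j}R=B_jJ$. So $R$ and $\nabla R$ vanish at $(w\wedge r,w\wedge r)$, a point at distance $O(D)$ from $(u,v)$. By Taylor's theorem, $R=O(D^2)$ and $\nabla R=O(D)$.

Fix a $C^\infty$ function $\phi\colon\mathbb{R}\to[0,1]$ that is $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\delta\in(0,1)$, let $\Theta=\phi(\delta\ln D)$, with $\Theta=0$ where $D=0$. Then $\Theta$ is $C^2$, $\nabla\Theta=O(\delta/D)$ and $\nabla^2\Theta=O(\delta/D^2)$. Hence the Hessian of $G(w)+\Theta R$ differs by $O(\delta)$ from a convex combination of the Hessians of $J(u,v)$ and $G(w)$. All second derivatives of $W(w)=1-(\frac1k\sum_jw_j)^2$ with respect to $(u,v)$ are negative constants. So, for a constant $C$ independent of $\delta$,
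\[
J^*=(1-\Theta)G(w)+\Theta J(u,v)+C\delta\,W(w)
\]
is non-negative and smooth submodular. Choose $\delta$ with $C\delta\le\epsilon/4$. Since $D\ge1$ at $(\one,\zero)$, we have $J^*(\one,\zero)\ge1$.

Take $N$ such that all $q_jN$ are integers, and split $n=kN$ coordinates into $k$ blocks of size $N$. Let $P$ consist of the points of the cube whose sum on block $j$ is at most $q_jN$ for each $j$. In block $j$, mark a uniformly random set of $q_jN$ coordinates. Let $u_j(y)$ and $v_j(y)$ be the averages of $y$ over the marked and the unmarked coordinates of the block. Then $w_j(y)$ is the average over the whole block. Put
\[
F(y)=J^*(u(y),v(y)),\qquad F_0(y)=G(w(y))+C\delta\,W(w(y)).
\]
Both are smooth submodular, and $F_0$ does not depend on the marks. We have $\max_PF_0\le\alpha+\epsilon/2$, while the indicator vector of the marks shows that $\max_PF\ge1$.

Every point $y$ that may be queried or returned has $w(y)\le r$. For a fixed such $y$, note that $u_j-v_j=(u_j-w_j)/(1-q_j)$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} then gives $D<e^{-1/\delta}$, except with probability $2ke^{-c'N}$ for a constant $c'>0$. In that case $F=F_0$ in a neighborhood of $y$.

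Fix the random bits of an algorithm with $T$ queries, and run it on $F_0$. Its queries and its output do not depend on the marks. If $F$ and $F_0$ agree near all these points, the run on $F$ is the same. So the expected value obtained on $F$ is at most
\[
\alpha+\epsilon/2+(T+1)\,2ke^{-c'N}\max J^*.
\]
This is below $\alpha+\epsilon$ when $T\le e^{c'N/2}$ and $N$ is large.
\end{proof}

The tests of \cite{CGLSZ26} are balanced tests of the cube model, so $\cc\le\chi$. Their algorithm and Theorem \ref{thm-hard} give $\chi\le\cc$. Hence $\cc=\chi$.

\section{Packing Polytope Constraint}
In this section we achieve the factor $\alpha$ over any packing polytope. We first extend \eqref{eq-alpha} to unbalanced functions, and then derive a comparison inequality by duality. This yields the algorithm. We end by removing its error terms and, separately, by implementing it in polynomial time.

\subsection{Repairing an Unbalanced Test}
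Let $\Gamma$ be the set of $(m+1)^k$ points of the uniform grid on $[\sigma^2,1-\sigma^2]^k$. In the next lemma the grid may be very fine. What matters is that $\Lambda$ is polynomial, and that neither $\Lambda$ nor $m$ depends on $q$.

\begin{lemma}\label{lem-repair}
Given $k\ge1$, $0<\sigma\le1/6$ and $H>0$, one can compute $\Lambda=O(k^3\sigma^{-5})$ and an integer $m$ with the following property. Let $q\in(0,1)^k$ be rational with $\sigma r_j\le q_j\le1-\sigma$ for all $j$. Then every smooth submodular $J\le H$ on $[0,1]^{2k}$ satisfies
\[
(1-3\sigma)^2\alpha J(\one,\zero)\le\max_{t\in\Gamma}G(tq)+\Lambda\max_{t\in\Gamma,\,j}|B_jJ(tr)|+\sigma.
\]
\end{lemma}
\begin{proof}
We may assume $J(\one,\zero)>0$. We may also assume that $J$ is a polynomial: its Bernstein polynomials take values in $[0,H]$, have non-positive second derivatives, and converge to $J$ in $C^1$. Let $\eta=\max_{t\in\Gamma,j}|B_jJ(tr)|$. Below, $C$ is an absolute constant.

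\emph{Imbalance between grid points.} The points $tr$, $t\in\Gamma$, divide the box $Q=[\sigma^2r,(1-\sigma^2)r]$ into $m^k$ cells. The last expression in \eqref{eq-imb} is a difference of two non-increasing functions of $w$. So, on a cell with lowest corner $w^-$ and highest corner $w^+$,
\[
|B_jJ(w)|\le\eta+e_j(w),\qquad\text{where }e_j(w)=q_j\big(\partial_jG(w^-)-\partial_jG(w^+)\big)\ge0.
\]
By Lemma \ref{lem-basic}(iv), $|q_j\partial_jG|\le H/\sigma^2$ on $Q$. The cells form at most $km^{k-1}$ diagonal chains, and the values of $e_j$ telescope along each chain. Therefore
\begin{equation}\label{eq-excess}
\int_Qe_j(w)\,dw\le\frac{2kH}{\sigma^2m}\prod_ir_i.
\end{equation}

\emph{Smoothing along the diagonal.} Let $\xi_j=\sigma q_j\zeta_j$, where the $\zeta_j$ are independent and have a fixed $C^\infty$ density supported in $[1,2]$. Let $\rho$ be the density of $\xi$. Define
\begin{align*}
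J_1(u,v)&=\E J\big((1-3\sigma)u+\xi,\ (1-3\sigma)v+\xi\big),\\
h_j(w)&=(1-3\sigma)\int_QB_jJ(z)\,\rho\big(z-(1-3\sigma)w\big)\,dz.
\end{align*}
The function $J_1$ is smooth submodular, and $J_1(\one,\zero)\ge(1-3\sigma)^2J(\one,\zero)$ by Lemma \ref{lem-basic}(ii). If $\zero\le w\le r$, then $(1-3\sigma)w+\xi\in Q$, so $B_jJ_1(w)=h_j(w)$. If $\zero\le w\le q$, then $(1-3\sigma)w+\xi=tq$ for some $t\in[\sigma,1-\sigma]^k$. The partial derivatives of $t\mapsto G(tq)$ are bounded by $H/\sigma^2$ on $[\sigma^2,1-\sigma^2]^k$, so
\begin{equation}\label{eq-diag}
J_1(w,w)\le\max_{t\in\Gamma}G(tq)+\frac{kH}{\sigma^2m}\qquad(\zero\le w\le q).
\end{equation}

Each $h_j$ is $C^\infty$ and vanishes unless $w\le2r$. Let $\mathcal D$ be a product of at most two of the operators $r_i\partial_i$. Since $r_i/(\sigma q_i)\le\sigma^{-2}$, we have $\|\mathcal D\rho\|_1\le C\sigma^{-4}$ and $\|\mathcal D\rho\|_\infty\prod_ir_i\le C^k\sigma^{-2k-4}$. With \eqref{eq-excess}, this gives
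\[
|\mathcal Dh_j|\le b:=C\sigma^{-4}\eta+2kHC^k\sigma^{-2k-6}/m.
\]

\emph{Removing the imbalance.} With $w=qu+(\one-q)v$, put
\[
R(u,v)=\sum_j(u_j-v_j)h_j(w),\qquad W(u,v)=1-\exp\Big(-\frac1k\sum_j\frac{w_j}{r_j}\Big).
\]
Then $B_jR=h_j$, $B_jW=0$, $|R|\le kb$ and $0\le W\le1$. Give the variable $u_j$ the weight $q_j/r_j$, and the variable $v_j$ the weight $(1-q_j)/r_j$. All weights are at least $\sigma$. Take two variables, possibly the same, with weights $\omega$ and $\omega'$. The corresponding second derivative of $R$ vanishes unless $w\le2r$, and its absolute value is at most
\[
b(k\omega\omega'+\omega+\omega')\le3kb\,\omega\omega'/\sigma.
\]
The corresponding second derivative of $W$ is always negative, and it is at most $-\omega\omega'/(8k^2)$ when $w\le2r$. Hence, for $A=24k^3b/\sigma$, the function
\[
J_2=J_1-R+A(1+W)
\]
has non-positive second derivatives. It satisfies $J_2\ge J_1$, and its imbalances vanish on $[\zero,r]$. So it is a balanced test. On the diagonal, $J_2\le J_1+2A$. By \eqref{eq-alpha} and \eqref{eq-diag},
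\[
(1-3\sigma)^2\alpha J(\one,\zero)\le\max_{t\in\Gamma}G(tq)+\frac{kH}{\sigma^2m}+2A.
\]
Take $\Lambda=48Ck^3\sigma^{-5}$, and take $m$ so large that the terms containing $1/m$ sum to at most $\sigma$.
\end{proof}

\subsection{A Comparison Inequality}
Fix $\epsilon=1/N$ for an integer $N\ge10$, and a rational \emph{scale} $0<\tau\le\epsilon$. Let $q_j=(1-\epsilon)^j$ for $j=1,\dots,k'$, where $k'$ is the first index with $q_{k'}\le\tau$. Note that $q_{k'}\ge\tau/2$. A point $x\in P$ with positive coordinates classifies the coordinates as follows.
\begin{itemize}
\item If $x_i\ge\tau$, then $i$ is in class $j$, for the first $j\ge1$ with $q_j\le x_i$. Thus $(1-\epsilon)x_i\le q_j\le x_i$.
\item If $\epsilon^2\tau\le x_i<\tau$, then $i$ is \emph{discarded}.
\item If $x_i<\epsilon^2\tau$, then $i$ is in class $0$.
\end{itemize}
In the cube model we consider only points $x\ge\tau\one$, and there is no class $0$. Let $k=O(\epsilon^{-1}\log(1/\tau))$ be the number of classes. Take $\Gamma$ and $\Lambda=\mathrm{poly}(1/\tau)$ from Lemma \ref{lem-repair}, with $\sigma=\tau/2$ and $H=3/\tau$.

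For $t\in\Gamma$, we define a candidate $y=y(x,t)$, a query point $z=z(x,t)$, and a vector $d=d(x,t)$ by
\[
(y_i,\ z_i,\ d_i)=
\begin{cases}
\big(t_jq_j,\ \ t_jr_j,\ \ (q_j/x_i)\,\partial_iF(z)\big)&\text{if $i$ is in class $j\ge1$},\\
\big(t_0x_i,\ \ t_0x_i,\ \ \partial_iF(z)\big)&\text{if $i$ is in class $0$},\\
(0,\ 0,\ 0)&\text{if $i$ is discarded}.
\end{cases}
\]
Since $y\le x$, the candidate is in $P$. In the feasible model $z=y$, so the query is allowed. Let $d^j(x,t)$ agree with $d$ on class $j$ and vanish elsewhere. For a point $o$, let $o^\tau$ be obtained from $o$ by setting the discarded coordinates to zero.

A \emph{table} is a pair $(p,\lambda)$, where $p$ is a probability distribution on $\Gamma$, and $\lambda=(\lambda_{t,j})$ is a real vector with $\|\lambda\|_1\le\Lambda$.

\begin{lemma}\label{lem-compare}
There is a table, depending only on $\epsilon$, $\tau$ and the model, with the following property. For all $n$, $F$ and $P$, all $x$ as above, and all $o\in P$ with $o\le(1-\epsilon)\one$,
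\begin{equation}\label{eq-compare}
\alpha F(o^\tau)\le\sum_tp_tF(y(x,t))+\sum_{t,j}\lambda_{t,j}\ip{d^j(x,t)}{o-x}+13\epsilon\,\OPT.
\end{equation}
\end{lemma}
\begin{proof}
By scaling, it is enough to treat $\OPT=1$; the case $\OPT=0$ follows by adding a constant to $F$ and letting it tend to zero. The tables form a compact convex set, and each instance $(F,P,x,o)$ imposes one affine inequality on it. By compactness, it suffices to satisfy any finite family of instances. By the minimax theorem, it then suffices to satisfy any one convex combination of their inequalities.

Fix a finite family and such a combination. In the feasible model, choose a rational $q_0\in(0,1/2]$ that is at most every coordinate of every $x$ in the family. Let $\psi(v)=v$ for $v\le q_0$, and $\psi(v)=2q_0-q_0^2/v$ for $v\ge q_0$. This function is $C^1$, concave, increasing, and at most $2q_0$. For each instance, define
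\[
\Phi_i(u,v)=
\begin{cases}
(o_iq_j/x_i)\,u_j+(1-o_iq_j/x_i)\,v_j&\text{if $i$ is in class $j\ge1$},\\
o_iu_0+(x_i/q_0-o_i)\,\psi(v_0)&\text{if $i$ is in class $0$},\\
0&\text{if $i$ is discarded},
\end{cases}
\]
\[
J(u,v)=F(\Phi(u,v))+8\epsilon\Big(u_0+\frac{1-q_0}{q_0}\,\psi(v_0)\Big).
\]
In the cube model the last term is omitted.

All coefficients in $\Phi$ are non-negative. On class $0$ we have $\Phi_i\le o_i+2x_i\le1-\epsilon/2$, so $\Phi$ lies in the cube. Moreover, $\Phi\le o+x/\tau$, so $\frac\tau{1+\tau}\Phi\in P$. By Lemma \ref{lem-basic}(i), $F(\Phi)\le2/\tau$, and thus $0\le J\le2/\tau+24\epsilon\le H$.

We check that $J$ is smooth submodular. If $\psi(v_0)$ is regarded as a variable in place of $v_0$, the gradient of $J$ is non-increasing. As $\psi$ is concave and increasing, it remains to show that $J$ is non-decreasing in this variable. Let $a_i=x_i/q_0-o_i\in[0,\epsilon^2\tau/q_0]$ on class $0$, and $a_i=0$ elsewhere. The point $\Phi+\frac{q_0}{2\epsilon\tau}a$ is in the cube. By concavity and non-negativity,
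\[
\ip{\nabla F(\Phi)}{a}\ge-\frac{2\epsilon\tau}{q_0}F(\Phi)\ge-\frac{4\epsilon}{q_0}.
\]
The last term of $J$ contributes the slope $8\epsilon(1-q_0)/q_0\ge4\epsilon/q_0$, as required.

For $t\in\Gamma$ we have $\Phi(tq,tq)=y(x,t)$ and $\Phi(tr,tr)=z(x,t)$. At the latter point, the operator $(1-q_j)\partial_{u_j}-q_j\partial_{v_j}$ maps $\Phi_i$, for $i$ in class $j$, to $(q_j/x_i)(o_i-x_i)$ if $j\ge1$ and to $o_i-x_i$ if $j=0$. It maps the last term of $J$ to zero. Finally, $(1-\epsilon)o^\tau\le\Phi(\one,\zero)\le o^\tau$. Hence
\[
B_jJ(tr)=\ip{d^j(x,t)}{o-x},\qquad G(tq)\le F(y(x,t))+8\epsilon,\qquad J(\one,\zero)\ge(1-\epsilon)F(o^\tau).
\]

Now apply Lemma \ref{lem-repair} to the given convex combination of the functions $J$. Let $p$ be concentrated on a point that attains the first maximum. Let $\lambda$ have the single nonzero entry $\pm\Lambda$ at a pair that attains the second maximum, with the sign of the imbalance. Since $(1-3\sigma)^2(1-\epsilon)\ge1-4\epsilon$ and $F(o^\tau)\le1$, this table satisfies the combined inequality with error at most $4\epsilon+8\epsilon+\sigma\le13\epsilon$.
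\end{proof}

\subsection{The Algorithm}
We use one of two sets of scales:
\[
\mathcal S_1=\{\epsilon/n\},\qquad\mathcal S_2=\{\epsilon,\epsilon^3,\dots,\epsilon^{2N-1}\}.
\]
The first gives a polynomial dependence on $1/\epsilon$. The second does not depend on $n$, and it is used only in the feasible model. Each scale comes with its table from Lemma \ref{lem-compare}.

\medskip
\begin{algorithm}[H]
\KwIn{A normalized instance $(F,P)$, a bound $U\ge\OPT$, $\epsilon$, and a set of scales $\mathcal S$}
1. Start online Frank--Wolfe on $K=(1-2\epsilon)P+(\epsilon/n)\one\subseteq P$\;
\For{$s=1,\dots,T$}{
2. Obtain its next point $x_s$\;
3. Draw $\tau\in\mathcal S$ uniformly. From its table, draw $(t,j)$ with probability $|\lambda_{t,j}|/\|\lambda\|_1$\;
4. Query $z(x_s,t)$, and pass on $g_s=\|\lambda\|_1\,\mathrm{sign}(\lambda_{t,j})\,d^j(x_s,t)$. (If $\lambda=\zero$, pass on $g_s=\zero$.)\;
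}
5. Draw $s\le T$ and $\tau\in\mathcal S$ uniformly, and draw $t$ from the distribution $p$ of $\tau$. Return $y(x_s,t)$\;
\caption{Non-monotone maximization over a packing polytope}
\label{alg}
\end{algorithm}
\medskip

\begin{lemma}\label{lem-alg}
For a suitable $T=\mathrm{poly}(n,1/\min\mathcal S)$, Algorithm \ref{alg} returns a point of $P$ with expected value at least $(\alpha-18\epsilon)\OPT-\epsilon U/n$.
\end{lemma}
\begin{proof}
All coordinates of points of $K$ lie in $[\epsilon/n,1-\epsilon]$. Let $o^*$ be optimal, and put $o=(1-2\epsilon)o^*+(\epsilon/n)\one\in K$. By Lemma \ref{lem-basic}(ii), $F(o)\ge(1-4\epsilon)\OPT$.

Fix $x\in K$. With $\mathcal S_1$, no coordinate is discarded. With $\mathcal S_2$, the $N$ scales discard disjoint sets. Zeroing these sets one after another loses at least $F(o)-F(o^\tau)$ at the step of $\tau$, by Lemma \ref{lem-basic}(iii), and it loses at most $F(o)$ in total. In both cases, the average of $F(o^\tau)$ over $\tau\in\mathcal S$ is at least $(1-\epsilon)F(o)$.

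The point $x_s$ is determined by the earlier rounds. Given these rounds, the expectation of $g_s$ is the average over $\tau$ of $\sum_{t,j}\lambda_{t,j}d^j(x_s,t)$. Averaging \eqref{eq-compare} over $\tau$ and $s$, we see that the expected value of the output is at least
\[
(\alpha-18\epsilon)\OPT-\E\Big[\frac1T\sum_s\ip{g_s}{o-x_s}\Big].
\]
If $i$ is not discarded, then $\sigma^2\epsilon/(2n)\le z_i\le1-\sigma^2$. Since $F\le nU$, Lemma \ref{lem-basic}(iv) bounds the absolute value of each entry of $d$ by
\begin{equation}\label{eq-M}
M=\frac{8n^2U}{\epsilon(\min\mathcal S)^2}.
\end{equation}
So \eqref{eq-regret} applies with $D=\sqrt n$ and $L=\Lambda M\sqrt n$, where $\Lambda$ is the largest value over the scales. The last term is therefore $O(n\Lambda MT^{-1/4})$. This is at most $\epsilon U/n$ for a polynomial $T$.
\end{proof}

\subsection{Reaching the Threshold}
With $\mathcal S_1$, Lemma \ref{lem-alg} and \eqref{eq-U} give the factor $\alpha-22\epsilon$ with $\mathrm{poly}(n,1/\epsilon)$ queries. Thus any inverse polynomial gain pays for the error. For monotone functions, such a gain comes from guessing one element \cite{CCPV11}. Without monotonicity, two coordinates are enough. The proof uses the classical way of recovering a point of a sublattice from its two-dimensional projections.

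\begin{lemma}\label{lem-slice}
For every $o\in[0,1]^n$, there are $i$ and $j$, possibly equal, such that $F(y)\ge F(o)/n^2$ for all $y\in[0,1]^n$ with $y_i=o_i$ and $y_j=o_j$.
\end{lemma}
\begin{proof}
Let $y^{ij}$ minimize $F$ subject to these two equations. The point $\bigwedge_jy^{ij}$ is at most $o$, and it agrees with $o$ in coordinate $i$. So $o=\bigvee_i\bigwedge_jy^{ij}$. By Lemma \ref{lem-basic}(iii) and non-negativity, $F$ is subadditive under both $\vee$ and $\wedge$. Hence $F(o)\le\sum_{i,j}F(y^{ij})$, and the largest term gives the claim.
\end{proof}

\begin{theorem}\label{thm-exact}
For maximizing a smooth submodular function over a packing polytope, there is a randomized algorithm with $\mathrm{poly}(n)$ queries and factor $\cf+1/(4n^2)$ in the feasible model. There is one with $\mathrm{poly}(n)$ queries and factor $\chi+1/(4n^2)$ in the cube model.
\end{theorem}
\begin{proof}
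Normalize the instance, find $U$ as in \eqref{eq-U}, and let $\epsilon=1/(108n^3)$. Consider every way of fixing at most two coordinates to multiples of $\epsilon^2/n$ that leaves a nonempty slice of $P$. Each slice is a packing polytope in the remaining coordinates. Normalize it, and run Algorithm \ref{alg} on it with $\mathcal S_1$ and the same $U$; a slice that is a single point is just evaluated. Query all the outputs and return the best. The number of queries is polynomial, and in the feasible model they all lie in $P$.

Obtain $o\in P$ by rounding $(1-2\epsilon)o^*+(\epsilon/n)\one$ down to multiples of $\epsilon^2/n$. Each coordinate keeps at least a $1-\epsilon$ fraction of its value, so $F(o)\ge(1-5\epsilon)\OPT$ by Lemma \ref{lem-basic}. Take the slice through $o$ given by Lemma \ref{lem-slice}, and put $\mu=F(o)/n^2$. The function $F-\mu$ is non-negative on the whole cube of this slice. Algorithm \ref{alg} uses only gradients, so it behaves identically on $F$ and on $F-\mu$. Apply Lemma \ref{lem-alg} to $F-\mu$. Since $18\epsilon\le\alpha\le1/2$, the expected value of $F$ at the output is at least
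\begin{align*}
\mu+(\alpha-18\epsilon)(F(o)-\mu)-\epsilon U
&\ge\Big(\alpha+\frac1{2n^2}\Big)F(o)-22n\epsilon\,\OPT\\
&\ge\Big(\alpha+\frac1{2n^2}-27n\epsilon\Big)\OPT=\Big(\alpha+\frac1{4n^2}\Big)\OPT.\qedhere
\end{align*}
\end{proof}

\paragraph{One matroid}
The cube version carries over to set functions.

\begin{theorem}\label{thm-matroid}
There is a randomized algorithm with $\mathrm{poly}(n)$ value queries and factor $\chi$ for maximizing a non-negative submodular set function $f$ subject to a matroid constraint.
\end{theorem}
\begin{proof}
Delete the loops. Let $P$ be the matroid polytope, which is now normalized, and let $F$ be the multilinear extension of $f$. The number $U=n\max_{|S|\le1}f(S)$ bounds $f$ and satisfies \eqref{eq-U}. Run the algorithm of Theorem \ref{thm-exact}, replacing $\partial_iF(z)$ by $f(S\cup\{i\})-f(S\setminus\{i\})$, where $S$ is an independent rounding of $z$. These estimates are unbiased and respect the bound \eqref{eq-M}, so the proof of Lemma \ref{lem-alg} is unchanged.

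To select an output, estimate the values of all outputs within $\OPT/(16n^2)$, with total failure probability at most $1/(16n^2)$. By Hoeffding's inequality, polynomially many samples suffice. The selection loses at most $3\,\OPT/(16n^2)$ in expectation, so the selected point $y$ has $\E F(y)\ge\chi\OPT$. Randomized pipage rounding \cite{CCPV11,V13} turns any $y\in P$ into an independent set $I$ with $\E f(I)\ge F(y)$.
\end{proof}

\subsection{Running in Polynomial Time}
Lemma \ref{lem-compare} shows only that good tables exist. With the scales $\mathcal S_2$ their size is constant, and we can try all of them.

\begin{theorem}\label{thm-time}
For every fixed $\epsilon>0$, there is a deterministic polynomial time algorithm with factor $\cf-\epsilon$ for maximizing a smooth submodular function over a solvable packing polytope $P$. All its queries lie in $P$.
\end{theorem}
\begin{proof}
Let $\epsilon=1/N$ as before. Normalize, find $U$ as in \eqref{eq-U}, and use $\mathcal S_2$. The number of tables, their sizes and the bounds $\Lambda$ now depend only on $\epsilon$.

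Modify Algorithm \ref{alg} in two ways. In each round, compute the expectation of $g_s$ exactly, with a constant number of feasible queries, and pass it on in place of $g_s$. At the end, evaluate $y(x_s,t)$ for all $s$, $\tau$ and $t$, and return the best. The algorithm is now deterministic and does not need $p$. The proof of Lemma \ref{lem-alg} still applies.

Round the entries of the correct vectors $\lambda$ toward zero, to multiples of a number $\delta$. Since $|\ip{d^j(x,t)}{o-x}|\le nM$, this changes the right-hand side of \eqref{eq-compare} by at most $O_\epsilon(\delta n^3U)$. The change is at most $\epsilon U/n$ for a suitable $\delta$ with $1/\delta=O_\epsilon(n^4)$. There are only polynomially many ways to choose, for each scale, a vector of multiples of $\delta$ with $\|\lambda\|_1\le\Lambda$. Run the algorithm for each choice and keep the best output. Its value is at least
\[
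(\cf-18\epsilon)\OPT-2\epsilon U/n\ge(\cf-26\epsilon)\OPT.
\]
Taking $N$ large enough completes the proof.
\end{proof}

By Theorem \ref{thm-explicit}, this factor exceeds $0.43$ for small $\epsilon$. By Theorem \ref{thm-hard}, the constant $\cf$ cannot be replaced by a larger one.

\begin{thebibliography}{99}
\small
\bibitem{AD26} V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
\bibitem{AL26a} V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
\bibitem{AL26b} V. Aggarwal and Y. Lu. Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145.
\bibitem{BF19} N. Buchbinder and M. Feldman. Constrained submodular maximization via a nonsymmetric technique. \emph{Math. Oper. Res.}, 2019.
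\bibitem{BF24} N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. \emph{STOC}, 2024.
\bibitem{BFNS15} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. \emph{SIAM J. Comput.}, 2015.
\bibitem{CCPV11} G. Calinescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem{CVZ14} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. \emph{SIAM J. Comput.}, 2014.
\bibitem{CGLSZ26} S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
\bibitem{EN16} A. Ene and H. L. Nguyen. Constrained submodular maximization: beyond $1/e$. \emph{FOCS}, 2016.
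\bibitem{FFS11} S. Fadaei, M. Fazli and M. Safari. Maximizing non-monotone submodular set functions subject to different constraints: combined algorithms. \emph{Oper. Res. Lett.}, 2011.
\bibitem{FK26} M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
\bibitem{FNS11} M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. \emph{FOCS}, 2011.
\bibitem{H16} E. Hazan. Introduction to online convex optimization. \emph{Found. Trends Optim.}, 2016.
\bibitem{HK12} E. Hazan and S. Kale. Projection-free online learning. \emph{ICML}, 2012.
\bibitem{Hoe63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{OV11} S. Oveis Gharan and J. Vondr\'ak. Submodular maximization by simulated annealing. \emph{SODA}, 2011.
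\bibitem{PA24} M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. \emph{NeurIPS}, 2024.
\bibitem{V13} J. Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 2013.
\end{thebibliography}

\end{document}
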